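\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{How many locations must a near-optimal visual search strategy consult?}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
An ideal observer searching $M$ locations holds a belief with $M$ coordinates. How many of them are needed to decide when to stop and what to answer? We study search with independent locations, known stationary signals, equal error costs, a linear cost of time, and at most one target, present with probability at most $1/2$. Once $K$ exceeds a constant times $\log\log M$, there is a strategy that reads only the elapsed time and the $K$ most probable locations, and whose excess Bayes risk is at most the cost of $O\big(\log K\sqrt{\log(K\log M)/K}\big)$ units of viewing time. The unit is the time scale for discriminating the hardest single item. The bound is uniform in the cost of time, the prior over locations and the signal-to-noise ratios. Conversely, in a homogeneous discrete-time Gaussian task with large $M$, reading a small multiple of $\log\log M$ top locations loses a fixed fraction of a unit, even with perfect memory. For a small fixed tolerance, the worst-case number of locations is therefore $(\log\log M)^{1+o(1)}$. We also show that the scaled-softmax decision surfaces conjectured by Chen and Perona are not optimal in continuous time for any $M\ge2$. Our results concern the information that a decision requires; they do not give a fast algorithm for constructing the strategy.

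\section*{Introduction}

An animal looking for prey must choose both an answer and a moment to give it. Looking for longer lowers the error rate (ER) and raises the response time (RT). The ideal observer settles this trade optimally, and is the benchmark for people and models alike. With one item it is simple: the sequential probability ratio test (SPRT) thresholds a single number~\cite{ww}. With $M$ items the belief has one coordinate per location, and the decision regions lie in an $M$-dimensional space. Chen and Perona~\cite{cp} computed these regions for $M=2$ and conjectured that two scaled softmaxes describe them for every $M$. Behind their conjecture is a broader question: how much of the belief does a good decision actually use?

Existing theory is of two kinds. The first fixes $M$ and lets errors become rare. Combinations of one-sided SPRTs then come within $o(1)$ observations of the optimum~\cite{lorden}, and sharp expansions are known for the mixture and maximum likelihood ratio tests~\cite{ft}. These results do not control the remainder as the display grows. The second kind studies the stopping problem itself, through its qualitative structure~\cite{ew}, exact solutions of related three-hypothesis problems~\cite{epz}, or general simulation schemes whose error scales with the size of the payoffs~\cite{cg}. The large-$M$ behavior of the likelihood ratio is well understood when the viewing time is fixed~\cite{dob,bb,bg}.

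We obtain three results for search with independent locations and known stationary signals. First, if the target is present with probability at most $1/2$, a clock and the $(\log\log M)^{1+o(1)}$ most probable locations suffice to come within any fixed amount of viewing time of the ideal observer. Second, this number is essentially necessary for small tolerances, already in a homogeneous discrete-time Gaussian task. Last, the conjecture of~\cite{cp} is false in continuous time for every $M\ge2$.

The first result differs from the work above in being non-asymptotic, additive, and uniform over the cost of time and the heterogeneity of the display. It also differs from psychological models in which salient items compete for selection~\cite{moran}: those models assume a bottleneck, whereas we bound what one costs.

\section*{Results}

\subsection*{Review of the search problem}
Under hypothesis $H_0$ all $M$ locations hold distractors. Under $H_l$, location $l$ holds the target. The prior probabilities are $\pi_0,\pi_1,\dots,\pi_M$, and $P_j,\ex_j$ refer to $H_j$. Observations arrive at multiples of $\delta t>0$, or continuously ($\delta t=0$). Given the hypothesis, the locations are independent and each input has stationary independent increments. Its law depends only on the location and on whether the target is there. The two laws at each location are known, and are mutually absolutely continuous on bounded time intervals.

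Let $\Lambda_l(t)=e^{Z_l(t)}$ be the local likelihood ratio. The belief is described by the posterior odds
\[
x_l(t)=\frac{\pi_l}{\pi_0}\Lambda_l(t),\qquad S(t)=\sum_l x_l(t),
\]
which are martingales under $P_0$. We write $x_{(1)}\ge x_{(2)}\ge\cdots$ for the ordered odds, breaking ties by index.

Our unit of time is any $T_0>0$ with $T_0\ge\delta t$ and
\begin{equation}\label{eq:unit}
\ex_0\sqrt{\Lambda_l(t)}\le e^{-t/T_0}\quad\text{for all $l$ and $t$.}
\end{equation}
It does not involve the set-size. For the unit-variance Gaussian inputs of~\cite{cp}, with drift-rates $\pm\mu_l$, we may take $T_0=\max\{\delta t,\max_l 2/\mu_l^2\}$. For Poisson spike trains~\cite{cnp} with rates $\lambda_{1,l},\lambda_{0,l}$, replace $\mu_l$ by $\sqrt{\lambda_{1,l}}-\sqrt{\lambda_{0,l}}$.

A strategy stops at time $\tau$ and answers $D=1$ (present) or $D=0$ (absent). For a cost of time $c>0$,
\[
\Risk=P(\text{error})+c\,\ex[\tau],
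\]
and $\Risk^*$ is the infimum over all strategies. With $\pi_0=1/2$ this is half the risk used in~\cite{cp}.

Let $\rho_j=P_j(\text{error})+c\,\ex_j[\tau]$, and for a vector of odds $x$ with sum $S$ define
\begin{equation}\label{eq:V}
V(x)=\inf_{(\tau,D)}\Big(\rho_0+\sum_l x_l\rho_l\Big),\qquad \Gamma_0(x)=S-V(x),\qquad\Gamma_1(x)=1-V(x).
\end{equation}
Then $\Risk^*=\pi_0V(x(0))$. The quantity $\Gamma_D\ge0$ is the price of answering $D$ now, and the ideal observer stops when one of the two prices is zero.

\subsection*{A few locations suffice}
Call a strategy \emph{$K$-limited} if its action at time $t$ depends only on $t$ and on the identities and odds of the $K$ locations that are most probable at time $t$. We call these locations \emph{visible} and the others \emph{hidden}. Evidence still accumulates everywhere; only the decision stage is restricted.

\begin{theorem}\label{thm:upper}
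There is a universal constant $C$ with the following property. For every task as above with $M\ge3$ and $\pi_0\ge1/2$, every $c>0$ and every integer $K\ge C\log\log M$, some $K$-limited strategy satisfies
\[
\Risk-\Risk^*\le C\,cT_0\,\log K\,\sqrt{\frac{\log(K\log M)}{K}} .
\]
\end{theorem}

An excess risk of $\epsilon cT_0$ has a direct reading in terms of speed and accuracy. No observer with the same or a lower ER, however much it reads, has a mean RT that is shorter by more than $\epsilon T_0$.

The strategy stops when the ideal observer might plausibly stop. It acts on a grid of times (Methods~\ref{me:value}), and $V$ is computed for that grid. Let $\cG_t$ be the visible information at time $t$ alone. In units where $T_0=1$, put
\begin{equation}\label{eq:par}
p=(K\log M)^{-4},\qquad \gamma_t=\ex_0\Gamma_1(x(t))+c\log K,\qquad d_t=A\gamma_t/K,
\end{equation}
where $A$ is a universal constant. Expectations here and below refer to the unstopped process. At each grid time, the first of these rules that applies is used.
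\begin{itemize}
\item[(R1)] Answer present if $x_{(1)}\ge K/c$, and absent if $x_{(1)}\le c/(MK)$.
\item[(R2)] Answer absent if $P_0(\Gamma_0(x(t))=0\mid\cG_t)\ge p$.
\item[(R3)] Answer present if $P_0(\Gamma_1(x(t))=0\mid\cG_t)\ge p$ and $x_{(K)}\le d_t$.
\item[(R4)] Wait.
\end{itemize}

Why should this work, when the hidden locations may hold most of the odds? Any $n$ locations can be checked in parallel in time of order $\log n$. Quitting is therefore optimal only if no $n$ locations hold odds much larger than $c\log n$. Whenever quitting is plausible, each hidden location thus has odds $O(c\log K/K)$. Many small independent contributions average out, so their joint effect on $V$ can be predicted from the clock and the visible locations. The set-size enters only through the number of moments, of order $\log M$, at which this prediction must hold.

\subsection*{The dependence on set-size is real}
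One might expect the doubly logarithmic term to be an artifact of the proof. It is not.

\begin{theorem}\label{thm:lower}
Consider homogeneous Gaussian search with $\delta t=1$, drift-rates $\pm2$ (so $T_0=1$), $\pi_0=1/2$, $\pi_l=1/(2M)$ and $c=(\log M)^{-10}$. There is $\kappa>0$ such that, for all large $M$ and all $1\le K\le\kappa\log\log M$, every $K$-limited strategy has
\[
\Risk-\Risk^*\ge c/200 .
\]
This remains true if the strategy may remember everything that was visible earlier.
\end{theorem}

In this task the value of searching almost exactly balances the cost of time for about $(\log M)^{1/4}$ steps. During this window an observer gains by waiting for a moment when the total odds are unusually low. The best such moment is a joint fluctuation of order $\log\log M$ locations, which a narrower decision stage cannot fully exploit. Combining the two theorems gives the following law.

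\begin{cor}
Fix $0<\epsilon<1/200$. Let $K_\epsilon(M)$ be the least $K$ such that every task in Theorem~\ref{thm:upper} with $M$ locations has a $K$-limited strategy with excess risk at most $\epsilon cT_0$. For large $M$,
\[
\kappa\log\log M\le K_\epsilon(M)\le C_\epsilon\log\log M\,(\log\log\log M)^2 .
\]
\end{cor}

\subsection*{Scaled softmaxes are not exactly optimal}
With $\pi_0=1/2$ and $\pi_l=1/(2M)$, the scaled softmax of~\cite{cp} is
\[
\frac1a\log\sum_l e^{a(Z_l-\log M)}=\log\|x\|_a,\qquad \|x\|_a=\Big(\sum_l x_l^a\Big)^{1/a}.
\]
Their Conjecture~1 asserts, in particular, that the ideal observer answers present exactly when this quantity reaches a threshold. The cases $a=1$ and $a=\infty$ are the SPRT and Hardmax.

\begin{theorem}\label{thm:conj}
Consider continuous-time Gaussian search with common drift-rates $\pm\mu\neq0$. For every $M\ge2$ and $c>0$, there are no $a\in(0,\infty]$ and $B>0$ for which the optimal target-present region $\{x\in(0,\infty)^M:\Gamma_1(x)=0\}$ equals $\{x\in(0,\infty)^M:\|x\|_a\ge B\}$.
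\end{theorem}

The theorem concerns exact optimality. It is compatible with the good numerical performance reported in~\cite{cp}.

\section*{Discussion}
The belief of the ideal observer has $M$ coordinates, but a nearly ideal decision needs very few of them. Under our assumptions the required number grows like $\log\log M$, up to lower-order factors, whatever the cost of time and however uneven the display. A narrow bottleneck between evidence accumulation and decision can therefore be almost free, provided that it passes the most probable locations and that the decision stage keeps track of time.

Several questions remain. First, our strategy is defined through $V$, and we have not shown that it can be computed or learned efficiently. Second, we have not optimized the constants or the rate in $K$, and the lower bound is proved only in discrete time. Third, the improvement that we construct in Theorem~\ref{thm:lower} uses the pooled odds $S(t)$. Giving the decision stage this one softmax as well might remove the dependence on $M$ entirely. Last, tasks with unknown orientations or tied distractors~\cite{cp} fall outside our model.

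\section{Methods}
The letter $C$ denotes a universal constant that may change from line to line. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ when this holds in both directions.

\subsection{The value function}\label{me:value}
In Methods~\ref{me:value}--\ref{me:upper} we take $T_0=1$, assume $S(0)\le1$, and allow answers only at multiples of a step $h\in[1/K,1]$. If $\delta t\ge1/K$ we use $h=\delta t$. Otherwise $h$ is an observation time in $[1/K,2/K]$, and delaying any strategy to the grid costs at most $2c/K$. Sums over $t$ run over the grid.

For a strategy that stops almost surely, a change of measure gives
\begin{equation}\label{eq:risk}
\frac{\Risk}{\pi_0}=\ex_0\Big[ch\sum_{t<\tau}(1+S(t))+\ind_{D=1}+S(\tau)\ind_{D=0}\Big].
\end{equation}
We use the classical solution of this problem~\cite{abg}:
\[
V(x)=\min\{1,\ S,\ ch(1+S)+\ex_0V(x\Lambda(h))\},
\]
with coordinatewise products, and it is optimal to stop when $\Gamma_0\Gamma_1=0$.

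\begin{lemma}\label{lem:basic}
$V$ is concave and nondecreasing. The functions $V,\Gamma_0,\Gamma_1$ are $2$-Lipschitz in each coordinate. For a strategy that stops almost surely,
\begin{equation}\label{eq:regret}
\frac{\Risk}{\pi_0}-V(x(0))\le\ex_0\Gamma_D(x(\tau))+ch\sum_t\ex_0\big[1+S(t);\ t<\tau,\ (\Gamma_0\Gamma_1)(x(t))=0\big].
\end{equation}
\end{lemma}
\begin{proof}
Concavity and monotonicity follow from~\eqref{eq:V}. If $x_l=0$, the optimal strategy ignores location $l$, so
\begin{equation}\label{eq:ignore}
\rho_l\le1+c\,\ex_0\tau\le1+V(x)\le2 .
\end{equation}
Thus the slope of $V$ in $x_l$ is at most $2$ at zero, and by concavity everywhere.

Let $\Delta(x)=ch(1+S)+\ex_0V(x\Lambda(h))-V(x)$. It vanishes where $\Gamma_0\Gamma_1>0$, and lies in $[0,ch(1+S)]$ by Jensen's inequality. Telescoping the bounded process $V(x(t))$ in~\eqref{eq:risk} shows that the left side of~\eqref{eq:regret} equals $\ex_0[\Gamma_D(x(\tau))+\sum_{t<\tau}\Delta(x(t))]$.
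\end{proof}

\subsection{The price of answering early}\label{me:price}
For a nonempty set $J$ of locations, let $S_J=\sum_{l\in J}x_l$. When $S_J>0$, let $P_J=\sum_{l\in J}(x_l/S_J)P_l$ and $R(t)=\sum_{l\in J}x_l\Lambda_l(t)/S_J$, the density of $P_J$ with respect to $P_0$. For $a,b\ge2$, the \emph{local test} $(J,a,b)$ is the SPRT that stops at the first time $\sigma$ with $R\notin(1/a,b)$. It answers present at the upper exit and absent at the lower one.

By~\eqref{eq:unit}, $\ex_0R(t)^{1/2}=\ex_JR(t)^{-1/2}\le\sqrt{|J|}\,e^{-t}$. Markov's inequality and Wald's error bounds give
\begin{equation}\label{eq:local}
P_0(\text{upper})\le\tfrac1b,\quad P_J(\text{lower})\le\tfrac1a,\quad
\ex_0\sigma\lesssim\log(|J|a),\quad\ex_J\sigma\lesssim\log(|J|b).
\end{equation}
Under $H_l$ with $l\notin J$, the test behaves as it does under $H_0$.

\begin{lemma}\label{lem:price}
Let $x$ be any state, $J$ a nonempty set, and $\eta,\gamma>0$. Let $x'$ be $x$ with the coordinates in $J$ set to zero. Then
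\begin{align}
S_J&\le2\Gamma_0(x)+Cc\log(2|J|),\label{eq:p1}\\
\textstyle\sum_lx_l\ind_{x_l>\eta}&\le4\Gamma_0(x)+Cc\log(2+c/\eta),\label{eq:p2}\\
\textstyle\sum_lx_l\min(x_l,\eta)&\le\eta\big(4\Gamma_0(x)+Cc\log(2+c/\eta)\big),\label{eq:p3}\\
\Gamma_1(x)&\ge\tfrac12\Gamma_1(x')-\tfrac\gamma8-Cc(1+S)\log(2|J|)-Cc(1+S-S_J)\log(1+S_J/\gamma).\label{eq:p4}
\end{align}
If $\Gamma_0(x)=0$, then $S\le1$ and $x_{(k)}\lesssim c\log(2k)/k$. If $\Gamma_1(x)=0$, then $S\ge1$ and $S\gtrsim1/(cM)$.
\end{lemma}
\begin{proof}
Both~\eqref{eq:p1} and~\eqref{eq:p4} are trivial if $S_J=0$, so assume $S_J>0$.

If $S>2$, then $\Gamma_0\ge S-1\ge S/2$, which gives~\eqref{eq:p1}. Otherwise use the local test $(J,4,4/S_J)$ in~\eqref{eq:V}. Its errors contribute at most $S_J/4+S_J/4+(S-S_J)$. Its time contributes $O(c\log(2|J|))$, because $S\le2$ and $S_J\log(1/S_J)\le1$. This proves~\eqref{eq:p1}.

Apply~\eqref{eq:p1} to $J=\{l:x_l>\eta\}$, if this set is nonempty. Then $|J|\le S_J/\eta$, and
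\[
Cc\log(2S_J/\eta)\le S_J/2+Cc\log(4Cc/\eta).
\]
This proves~\eqref{eq:p2}. Integrating~\eqref{eq:p2} over thresholds from $0$ to $\eta$ gives~\eqref{eq:p3}.

For~\eqref{eq:p4}, run the local test $(J,\,2+16S_J/\gamma,\,2)$. At the upper exit answer present. At the lower exit run the optimal strategy for $x'$ on fresh observations. Let $q=P_0(\text{lower})\ge1/2$. Apart from the duration of the local test, $H_0$ and the $H_l$ with $l\notin J$ contribute $1-q+qV(x')\le1-\Gamma_1(x')/2$. By~\eqref{eq:ignore} and~\eqref{eq:local}, the $H_l$ with $l\in J$ contribute at most $2S_JP_J(\text{lower})\le\gamma/8$. The duration costs $c(1+S-S_J)\ex_0\sigma+cS_J\ex_J\sigma$, which is bounded by~\eqref{eq:local}.

The claim for $\Gamma_0=0$ follows from $V\le1$ and from~\eqref{eq:p1} applied to the top $k$ locations. If $\Gamma_1=0$, then $1=V\le S$. The local test on all locations with $a=4S$ and $b=4$ then gives $1\le1/2+CcS\log(2M)$.
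\end{proof}

\begin{lemma}\label{lem:occ}
For $0<a\le b$,
\[
h\sum_tP_0\big(x_{(1)}(t)\in[a,b]\big)\lesssim\log\frac{2Mb}{a},\qquad
h\sum_t\sum_l\ex_0\big[x_l(t);\,x_l(t)\in[a,b]\big]\lesssim\log\frac{2b}{a}.
\]
\end{lemma}
\begin{proof}
Restart at the first entrance of $x_{(1)}$ into $[a,b]$. By~\eqref{eq:unit}, the probability that $x_{(1)}\ge a$ a time $u$ later is at most $M\sqrt{b/a}\,e^{-u}$. Summing the minimum of this and $1$ gives the first bound.

The second sum equals $\sum_lx_l(0)\,h\sum_tP_l(x_l(t)\in[a,b])$. A time $u$ after the first entrance of $x_l$, the $P_l$-probability that $x_l\le b$ is at most $\sqrt{b/a}\,e^{-u}$. Now use $S(0)\le1$.
\end{proof}

\subsection{Averaging over the hidden locations}\label{me:hidden}
Write $\widehat\ex$ and $\widehat P$ for conditioning on $\cG_t$ under $P_0$. Given $\cG_t$, the hidden odds are independent. Each has its unconditional law restricted to $[0,x_{(K)}]$ or $[0,x_{(K)})$, according to the tie-breaking. In particular, each is stochastically smaller than under $P_0$. Hence their sum $S_{\rm hid}$ satisfies
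\begin{equation}\label{eq:hid}
\widehat\ex S_{\rm hid}\le1,\qquad\widehat\ex S_{\rm hid}^2\le1+x_{(K)} .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $r=\log(1/p)\ge1$, $v=\widehat\ex\sum_{l\ {\rm hidden}}x_l(t)^2$ and $w=\sqrt{rv}+rx_{(K)}$. Let $f$ be $\Gamma_0(x(t))$ or $\Gamma_1(x(t))$. If $\widehat P(f=0)\ge p$, then
\[
\widehat\ex f\lesssim w\qquad\text{and}\qquad\widehat\ex(f-Cw)_+\lesssim pw .
\]
\end{lemma}
\begin{proof}
Reveal the hidden coordinates one at a time. By Lemma~\ref{lem:basic}, the Doob martingale of $f$ has increments bounded by $2x_{(K)}$, with conditional variances summing to at most $4v$. Bernstein's inequality for martingales~\cite{freedman} gives
\[
\widehat P\big(|f-\widehat\ex f|>C(\sqrt{uv}+ux_{(K)})\big)\le2e^{-u}\qquad(u>0).
\]
Taking $u=r+1$ proves the first claim, since $2e^{-r-1}<p$. Integrating the tail over $u\ge r$ proves the second.
\end{proof}

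\subsection{Proof of Theorem~\ref{thm:upper}}\label{me:upper}
Put $r=4\log(K\log M)$ and $\epsilon=\log K\sqrt{r/K}$. We must bound the excess risk by $Cc\epsilon$. The hypothesis on $K$ lets us assume that $K$ is large and $r/K$ is small, by any universal margin. We may assume $K<M$, since otherwise the ideal observer is $K$-limited. We may also assume $c\epsilon\le1$, since otherwise guessing suffices. Then $c\log K\le\sqrt K$ and $d_t\le1$. Rule (R1) ensures that the strategy stops almost surely.

\paragraph{Preliminary bounds.}
By Jensen's inequality, $\gamma_t$ is nondecreasing. Because $S(0)\le1$, we have $\ex_0\Gamma_0(x(t))\le\ex_0\Gamma_1(x(t))\le\gamma_t$. So~\eqref{eq:p2} and~\eqref{eq:p3} give, for all $\eta\ge c/K$,
\begin{equation}\label{eq:mean}
\ex_0\sum_lx_l(t)\ind_{x_l(t)>\eta}\lesssim\gamma_t,\qquad
\ex_0\sum_lx_l(t)\min(x_l(t),\eta)\lesssim\eta\gamma_t .
\end{equation}
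The expected number of locations above $d_t$ is therefore at most $CK/A$. Fix $A\ge1$ so that this is at most $(K-1)/e^2$. By Chernoff's bound,
\begin{equation}\label{eq:many}
P_0(\text{at least $K-1$ locations exceed $d_t$ at time $t$})\le e^{-(K-1)}\le p .
\end{equation}

For a large constant $C$, let
\[
I=[\,c/(MK),\ Cc\,]\ \cup\ [\,1/(CcM^2),\ K/c\,].
\]
By Lemma~\ref{lem:price}, if (R1) does not apply and $\widehat P(\Gamma_0\Gamma_1=0)>0$, then $x_{(1)}\in I$. By Lemma~\ref{lem:occ},
\begin{equation}\label{eq:occ}
h\sum_t\ex_0\big[1+x_{(1)}(t);\,x_{(1)}(t)\in I\big]\lesssim\log M .
\end{equation}
We now bound the two terms of~\eqref{eq:regret}.

\paragraph{The cost of waiting too long.}
Suppose that $t<\tau$ and $\Gamma_0\Gamma_1=0$. There are three cases.

(i) $\Gamma_0=0$. Then $1+S\le2$, and $\widehat P(\Gamma_0=0)<p$ because (R2) did not apply. By~\eqref{eq:occ} the contribution is $O(cp\log M)$.

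(ii) $\Gamma_1=0$ and $x_{(K)}\le d_t$. Then $\widehat P(\Gamma_1=0)<p$ because (R3) did not apply. By Cauchy--Schwarz and~\eqref{eq:hid},
\[
\widehat\ex[1+S;\,\Gamma_1=0]\lesssim\sqrt p\,(1+Kx_{(1)}).
\]
The contribution is $O(c\sqrt p\,K\log M)$.

(iii) $\Gamma_1=0$ and $x_{(K)}>d_t$. By Lemma~\ref{lem:price},
\[
1+S\le2S\le4\sum_lx_l\ind_{x_l\ge S/(2M)}\le4\sum_lx_l\ind_{x_l\in I}.
\]
For each $l$, at least $K-1$ other locations exceed $d_t$. That event is independent of $x_l$ and has probability at most $p$ by~\eqref{eq:many}. By Lemma~\ref{lem:occ} the contribution is $O(cp\log M)$.

With our choice of $p$, the three contributions total $O(c/K)$.

\paragraph{The cost of stopping by (R1).}
An absent answer has price $\Gamma_0\le S\le c/K$. A present answer has price at most $1$. It occurs with $P_0$-probability at most $c/K$, by the maximal inequality for $S(t)$.

\paragraph{The cost of stopping by (R2).}
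Suppose that the condition in (R2) holds at time $t$. Some state with the same visible part has $\Gamma_0=0$, so $x_{(K)}\le d:=Cg/K$, where $g=c\log K$. Applying~\eqref{eq:p3} with $\eta=d$ gives $v\lesssim d(\widehat\ex\Gamma_0+g)$. Lemma~\ref{lem:conc} now yields
\[
\widehat\ex\Gamma_0\lesssim w\lesssim\sqrt{(r/K)\,g\,(\widehat\ex\Gamma_0+g)}+(r/K)g .
\]
Since $\widehat\ex\Gamma_0$ is finite, this forces $\widehat\ex\Gamma_0\lesssim g$, and then $w\lesssim c\epsilon$.

Bound the price at $\tau$ by $Cc\epsilon$ plus the sum of $(\Gamma_0(x(t))-Cc\epsilon)_+$ over all times at which the condition holds and $x_{(1)}\in I$. By Lemma~\ref{lem:conc}, \eqref{eq:occ} and $h\ge1/K$,
\[
\ex_0[\Gamma_0(x(\tau));\text{(R2)}]\lesssim c\epsilon\,(1+pK\log M)\lesssim c\epsilon .
\]

\paragraph{The cost of stopping by (R3).}
Suppose that the condition in (R3) holds at time $t$. Stochastic domination and~\eqref{eq:mean} give $v\lesssim d_t\gamma_t$, so $w\lesssim\gamma_t\sqrt{r/K}$. In particular $\widehat\ex\Gamma_1\le\gamma_t/8$, by Lemma~\ref{lem:conc}.

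Apply~\eqref{eq:p4} with $J$ the visible set and $\gamma=\gamma_t$, and take $\widehat\ex$. Since $\Gamma_1$ is nonincreasing, stochastic domination gives $\widehat\ex\Gamma_1(x')\ge\ex_0\Gamma_1(x(t))=\gamma_t-c\log K$. With~\eqref{eq:hid} we obtain
\begin{equation}\label{eq:dich}
\gamma_t\lesssim c(1+S_J)\log K+c\log(1+S_J/\gamma_t).
\end{equation}

We claim that
\begin{equation}\label{eq:gam}
\ex_0[\gamma_\tau;\text{(R3)}]\lesssim c\log K .
\end{equation}
Let $C_1$ be a large constant. Stops with $\gamma_\tau\le C_1c(1+S_J)\log K$ contribute $O(c\log K)$, because $\ex_0S(\tau)\le1$. At any other stop, \eqref{eq:dich} gives $S_J\ge\gamma_\tau(e^{\gamma_\tau/(Cc)}-1)\gtrsim\gamma_\tau^3/c^2$, and $\gamma_\tau\ge C_1c$. Define
\[
U(t)=\sum_l\big(x_l(t)-c/K\big)_+ .
\]
Since $U\ge S_J-c$, at such a stop $U(\tau)\gtrsim\gamma_\tau^3/c^2$. The process $U$ is a nonnegative submartingale, and $\ex_0U(t)\lesssim\gamma_t$ by~\eqref{eq:mean}. Apply Doob's inequality on the deterministic set of times with $2^jc\le\gamma_t<2^{j+1}c$. It shows that such a stop occurs in this set with probability $O(2^j/8^j)$. These stops contribute $O(c\sum_{j\ge0}2^j4^{-j})=O(c)$, which proves~\eqref{eq:gam}.

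It remains to sum the excess $(\Gamma_1-C\gamma_t\sqrt{r/K})_+$ over the times at which the condition holds and $x_{(1)}\in I$. At these times $S_J\le Kx_{(1)}$, and $1/\gamma_t\le1/c\lesssim M^2x_{(1)}$ by Lemma~\ref{lem:price}. So~\eqref{eq:dich} gives $\gamma_t\lesssim cK(1+x_{(1)})\log M$. By Lemma~\ref{lem:conc} and~\eqref{eq:occ}, the expected total excess is $O(pcK^2\log^2M)=O(c/K)$. Together with~\eqref{eq:gam}, this gives
\[
\ex_0[\Gamma_1(x(\tau));\text{(R3)}]\lesssim c\epsilon .
\]

Adding all the contributions, and the cost $2c/K$ of the grid, proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{me:lower}
We use the Poisson description of the largest likelihood ratios that underlies the fixed-time limit laws in~\cite{dob,bb,bg}, here along a growing window of times. Put
\[
m=\log M,\quad y_l=x_l/c,\quad Y=S/c,\quad z_l=\log y_l,\quad\ell=\log(Mc).
\]
Each $z_l$ starts at $-\ell$. Under $P_0$ its steps are $\mathcal N(-8,16)$, so $\ex_0\sqrt{\Lambda_l(j)}=e^{-2j}$. All limits are as $M\to\infty$.

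\paragraph{The mean profile.}
By a change of measure, $M\ex_0[y_1(t);z_1(t)\in dz]=f_t(z)\,dz$, where
\[
f_t(z)=\frac1{c\sqrt{32\pi t}}\exp\Big(-\frac{(z+\ell-8t)^2}{32t}\Big).
\]
The expected number of locations with $z_l(t)\in dz$ is $f_t(z)e^{-z}dz$. For real $t>0$, let
\[
G_t(\beta)=\int_{-\infty}^\beta f_t(z)\,dz,\qquad F(t)=t+G_t(0).
\]
Differentiation gives $F'=1-\psi$, where $\psi(t)=(4+\ell/(2t))f_t(0)$.

Let $\nu=\sqrt{\log m/m}$, and let $\cT$ be the interval on which $1\le(8t-\ell)/\sqrt{m\log m}\le10$. The formula for $f_t$ gives the following on $\cT$:
\[
t\sim m/8,\qquad\psi=(8+O(\nu))f_t(0),\qquad-(\log\psi)'\asymp\nu,\qquad G_t(0)\lesssim f_t(0)/\nu,
\]
and $\psi$ falls from $m^{9.25+o(1)}$ to $m^{-15.5+o(1)}$. Also, for $t\in\cT$, $0\le j\le\log^2m$, $|z|\le\log^2m$ and $z'\ge z$,
\begin{equation}\label{eq:flat}
f_{t-j}(z)=(1+O(\nu\log^2m))f_t(0),\qquad f_{t-j}(z')\le e^{C\nu(z'-z)}f_{t-j}(z).
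\end{equation}

Let $t_*\in\cT$ solve $\psi(t_*)=1$, and put $F_*=F(t_*)$. Then $t_*\le F_*\le t_*+C/\nu$. Hence $F_*\in\cT$, and $\psi\gtrsim1$ on the part of $\cT$ below $F_*$. Integrating $1-\psi$ from $t_*$ gives, for $t\in\cT$,
\begin{align}
0\le F(t)-F_*&\lesssim\nu(t-t_*)^2&&\text{if }|t-t_*|\le m^{0.26},\label{eq:near}\\
F(t)-F_*&\gtrsim\psi(t)\,m^{0.01}&&\text{if }|t-t_*|\ge m^{0.255}.\label{eq:far}
\end{align}
For~\eqref{eq:far} with $t<t_*$, use $[t,t+m^{0.255}/2]$, on which $\psi\asymp\psi(t)$ and $1-1/\psi\gtrsim\nu m^{0.255}$. For $t>t_*$, use $\psi(t)\le1$. In the range of~\eqref{eq:near} we have $f_t(0)=1/8+o(1)$.

\paragraph{What a limited observer can achieve.}
Let $(\tau,D)$ depend only on the visible history, and let $\alpha_0,\alpha_1$ be its false alarm and miss probabilities. Put $b_s=z_{(K)}(s)$. Given the visible history up to time $t$, at least $M-Kt$ locations have not been visible at any of the times $1,\dots,t$. They are independent, and are conditioned only on staying below $b$. Thus, for $t\le m$,
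\begin{equation}\label{eq:Q}
\ex_0[Y(t)\mid\text{history}]\ge(1-Kt/M)\,Q_t(b)\ge Q_t(b)-o(1),
\end{equation}
where, for a fixed sequence $b$,
\[
Q_t(b)=M\,\ex_0[y_1(t);\ z_1(s)\le b_s\text{ for }1\le s\le t]\le1/c .
\]
Note that $Q_t(b)$ is nonincreasing in $t$.

Define $\beta_s$ by $MP_0(z_1(s)>\beta_s)=5\log m$, and put $\beta^*=-\log(2.16\log m)$. Consider the events
\[
E_1=\{b_s\ge\beta_s\text{ for }1\le s\le m\},\qquad E_2=\{b_s\ge\beta^*\text{ for }|s-t_*|\le m^{0.26}\}.
\]
A binomial variable with mean $R\ge K$ is below $K$ with probability at most $e^{-R}(eR/K)^K$. In the window of $E_2$, the expected number of locations above $\beta^*$ is $(0.27+o(1))\log m$, by~\eqref{eq:flat}. For a small enough $\kappa$, union bounds give
\[
P_0(E_1^c)\le m^{-3},\qquad P_0(E_2^c)\lesssim m^{-0.005}.
\]
By~\eqref{eq:flat} and $\psi\gtrsim1$, we also have $\beta_s\ge\beta_*:=-\log\log m-C$ whenever $t\in\cT$, $t\le F_*$ and $t-\log^2m\le s\le t$.

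Suppose that $E_1$ holds, that $t\in\cT$ is an integer, and that $b_s\ge\beta$ for $t-\log^2m\le s\le t$, where $-\log^2m\le\beta\le0$. We claim that
\begin{equation}\label{eq:key}
t+Q_t(b)\ge F(t)+f_t(0)\Big(\beta-\frac2{e^2-1}-o(1)\Big)-o(1).
\end{equation}
Start from $G_t(\beta)=G_t(0)+f_t(0)(\beta+o(1))$. For each $1\le j<t$, subtract the contribution of paths with $z_1(t)\le\beta$ and $z_1(t-j)>b_{t-j}$. Since $y\ind_{y\le e^\beta}\le e^{\beta/2}\sqrt y$, this contribution is at most
\[
e^{\beta/2}e^{-2j}M\,\ex_0\big[\sqrt{y_1(t-j)};\ z_1(t-j)>b_{t-j}\big].
\]
For $j\le\log^2m$, this is at most
\[
e^{-2j}\int_\beta^\infty f_{t-j}(z)e^{(\beta-z)/2}dz\le(2+o(1))f_t(0)e^{-2j}.
\]
For larger $j$, Cauchy--Schwarz bounds it by $e^{-2j}\sqrt{5\log m/c}$, and these terms sum to $o(1)$. This proves~\eqref{eq:key}.

On $E_1$ we can now bound $t+Q_t(b)$ for every integer $t$.
\begin{itemize}
\item If $t\ge F_*$, it is at least $F_*$.
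\item If $t\in\cT$, $t<F_*$ and $|t-t_*|\ge m^{0.255}$, it is at least $F_*$, by~\eqref{eq:far} and~\eqref{eq:key} with $\beta=\beta_*$.
\item The same estimates give $Q_{t_1}(b)\ge m^9$ at the first integer $t_1\in\cT$. By monotonicity, $t+Q_t(b)\ge F_*$ for all $t<t_1$.
\item If $|t-t_*|<m^{0.255}$, it is at least $F_*-C\log\log m$. On $E_1\cap E_2$ we may use $\beta=\beta^*$, and it is at least $\Psi-o(1)$, where $\Psi=F_*+\frac18\big(\beta^*-\frac2{e^2-1}\big)$.
\end{itemize}
Hence $\ex_0\min\{F_*,\tau+Q_\tau(b)\}\ge\Psi-o(1)$. Since $F_*\le m$, \eqref{eq:Q} gives
\begin{equation}\label{eq:conv}
\ex_0[\tau+Y(\tau)\ind_{D=0}]\ge\Psi-m\alpha_0-o(1).
\end{equation}

\paragraph{What the pooled odds can achieve.}
Let $\lambda=1.84\log m$, and let $\gamma_E$ be Euler's constant. Choose at least $m^{0.235}$ integer \emph{trial times} in $[t_*,t_*+m^{0.24}]$, spaced at least $\log^2m$ apart. Call a trial time $t$ \emph{successful} if
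\begin{equation}\label{eq:succ}
Y(t)\le G_t(0)-\tfrac18(\log\lambda+\gamma_E)+\lambda^{-1/4}.
\end{equation}
We show that some trial succeeds with $P_0$-probability $1-O(m^{-7})$.

Replace $M$ by a Poisson number of independent paths with mean $M+M^{2/3}$. Outside an event of probability $o(m^{-7})$ this only adds paths, and so increases $Y$. Let $\zeta=m^{-20}$, and call a path \emph{heavy} at time $t$ if $y(t)>\zeta$. At trial times, $f_t(z)=\frac18+O(m^{-1/4})$ for $|z|\le\log^2m$.

The sum over paths that are not heavy at $t$ has variance at most $2\zeta/c=2m^{-10}$. Its mean is
\[
(1+M^{-1/3})\,G_t(\log\zeta)=G_t(0)+\tfrac18\log\zeta+O(m^{-1/5}).
\]
With probability $1-O(m^{-7})$, it is within $1/m$ of its mean at every trial time.

The expected number of paths that are heavy at two given trial times $t<t'$ is at most
\[
2M\,\ex_0\sqrt{y_1(t)y_1(t')}\,/\zeta=2e^{-2(t'-t)}/(c\zeta).
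\]
So with probability $1-o(m^{-7})$ no path is heavy at two trial times.

The heavy values at time $t$ form a Poisson process on $(\zeta,\infty)$ with intensity $\Pi(dy)=(1+M^{-1/3})f_t(\log y)y^{-2}dy$. Let $W_t$ be their sum. Tilt the law by $e^{-\lambda W_t}$, which multiplies the intensity by $e^{-\lambda y}$. Using~\eqref{eq:flat} for large $y$, the tilted variance of $W_t$ is $O(1/\lambda)$, and its tilted mean is
\[
\bar W_t=\int ye^{-\lambda y}\,\Pi(dy)=-\tfrac18(\log\zeta+\log\lambda+\gamma_E)+O(m^{-1/5}).
\]
Here we used $\int_u^\infty e^{-y}dy/y=-\log u-\gamma_E+O(u)$. The event $|W_t-\bar W_t|\le C/\sqrt\lambda$ has tilted probability at least $1/2$. Undoing the tilt, its probability is at least
\[
\tfrac12\exp\Big(-\int(1-e^{-\lambda y}-\lambda ye^{-\lambda y})\,\Pi(dy)-C\sqrt\lambda\Big)=e^{-(1+o(1))\lambda/8}=m^{-0.23-o(1)},
\]
because $\int_0^\infty(1-e^{-u}-ue^{-u})u^{-2}du=1$.

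For each trial time $t$, let $W'_t\le W_t$ be the sum over paths that are heavy at $t$ and at no other trial time. These sums use disjoint sets of paths, so they are independent. The probability that $W'_t>\bar W_t+C/\sqrt\lambda$ at every trial time is at most $\exp(-m^{0.005-o(1)})$. Adding the heavy and the remaining parts proves the claim.

\paragraph{Comparison.}
Let $n=\lceil m\rceil$. The Bayes decision at the fixed time $n$ has total error $\ex_0\min\{1,S(n)\}\le\sqrt M e^{-2n}=o(c)$, and hence risk $cn+o(c)$. We may therefore assume $\alpha_0+\alpha_1\lesssim cm$, since otherwise the theorem already holds. Write $\ex_+$ for expectation given that the target is present. By~\eqref{eq:conv},
\[
2\,\Risk/c\ge\ex_+\tau+\alpha_0/c+\Psi-o(1).
\]

Define a new strategy that stops at the first of three events. If the old strategy answers present, it answers present. At a successful trial time, it answers absent. At time $n$, it makes the Bayes decision. It ignores an absent answer of the old strategy.

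With the target present, its mean RT is at most $\ex_+\tau+n\alpha_1=\ex_+\tau+o(1)$. The first event causes false alarms with probability at most $\alpha_0$, and the third causes errors of probability $o(c)$. The misses caused by the second event have probability $c\,\ex_0[Y;\text{stop by the second event}]$. At a successful trial time, \eqref{eq:near} and~\eqref{eq:succ} give $t+Y(t)\le F_*-\frac18(\log\lambda+\gamma_E)+o(1)$. Failure of all trials adds $O(n\,m^{-7})$ to the mean RT under $P_0$. So the new risk satisfies
\[
2\,\Risk'/c\le\ex_+\tau+\alpha_0/c+F_*-\tfrac18(\log\lambda+\gamma_E)+o(1).
\]
Subtracting,
\[
\frac{\Risk-\Risk^*}{c}\ge\frac1{16}\Big(\gamma_E-\frac2{e^2-1}-\log\frac{27}{23}\Big)-o(1)>0.006
\]
for large $M$.\qed

\subsection{Proof of Theorem~\ref{thm:conj}}\label{me:conj}
Here $V$ is the continuous-time value function. It is concave, nondecreasing and Lipschitz, by the proof of Lemma~\ref{lem:basic}. Suppose that $\{V=1\}=\{\|x\|_a\ge B\}$ in the open orthant. Continuity and monotonicity extend this equality to the closed orthant. Setting $x_3=\dots=x_M=0$ reduces the problem to $M=2$.

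On an axis, $V(s,0)=V_1(s)$ is the value of discriminating one item. We use its classical solution~\cite[Section~21]{ps}. There are thresholds $0<s_-<1<s_+$ such that $V_1$ is $C^1$, equals $s$ below $s_-$, equals $1$ above $s_+$, and satisfies
\[
2\mu^2s^2V_1''(s)=-c(1+s)\quad\text{on }(s_-,s_+).
\]
Thus $B=s_+$, and $1-V_1(B-\eta)$ is of exact order $\eta^2$ as $\eta\downarrow0$. Constants in this subsection may depend on $\mu$, $c$ and $a$.

\emph{Case $a>1$.} The set $\{V=1\}$ is convex, since $V\le1$ is concave. It contains $(B,0)$ and $(0,B)$, and hence $(B/2,B/2)$. But $\|(B/2,B/2)\|_a<B$.

\emph{Case $a<1$.} The region would contain points $(B-\eta,x_2)$ with $x_2=O(\eta^{1/a})=o(\eta)$. At such a point, ignore location 2 and run the optimal one-item test. Under $H_2$ it answers absent with probability $\eta/(B-s_-)$, and its mean duration is $O(\eta)$. So $\rho_2=O(\eta)$, and
\[
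V(B-\eta,x_2)\le V_1(B-\eta)+o(\eta^2)<1
\]
for small $\eta$. This is a contradiction.

\emph{Case $a=1$.} The generator of $x(t)$ under $P_0$ is $L=2\mu^2\sum_lx_l^2\partial_l^2$. For $s_-<S<B$,
\[
L[V_1(S)]=-c(1+S)\frac{x_1^2+x_2^2}{S^2}\ge-c(1+S),
\]
and $L[V_1(S)]=0$ for $S\notin[s_-,B]$. By It\^o's formula, $V_1(S(t))+c\int_0^t(1+S(u))\,du$ is a submartingale. Since $V_1(S)\le\min\{1,S\}$, it follows that $W=V-V_1(S)\ge0$.

Near $(B/2,B/2)$ and on the side $S<B$, we have $V<1<S$. These points lie in the continuation region, where $V$ is smooth and $LV=-c(1+S)$~\cite[Section~7]{ps}. There
\[
LW=-c(1+S)\,\frac{2x_1x_2}{S^2}<0,
\]
so $W$ has no local minimum, and $W>0$. At $(B/2,B/2)$ itself, $W=0$. Hopf's lemma~\cite[Lemma~3.4]{gt} states that a positive supersolution of a uniformly elliptic equation in a ball, vanishing at a boundary point, grows at least linearly along the inward normal there. But $W\le1-V_1(S)=O((B-S)^2)$, a contradiction.\qed

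\end{document}
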